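\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\U}{U}
\DeclareMathOperator{\Sp}{Sp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\PF}{\mathcal{P}_{\mathbb{F}}(N)}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{The spectral gap of Gaussian distributions on positive definite matrices, eigenvector diffusion, and the master field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Riemannian Gaussian distribution with dispersion $\sigma$ on the space of $N\times N$ positive definite matrices is the equilibrium of a natural Langevin diffusion. We ask how fast this diffusion relaxes when $N$ is large. For real, complex and quaternionic matrices ($\beta=1,2,4$), the Bakry--\'Emery criterion gives an answer only while the 't~Hooft parameter $t=N\sigma^2$ is below $4/\beta$. We prove that, for all $N\ge2$ and $\sigma\le\sigma_0$, the spectral gap is of order $\sigma^{-2}(1+t)^{-2}$, with constants depending only on $\sigma_0$. At fixed $\sigma$ it is therefore of order $N^{-2}$, whereas on hyperbolic space it is exponentially small in the dimension. In the large $N$ limit at any fixed $t>0$, we show that $\sigma^2$ times the gap converges to the gap $\gamma(\beta t)$ of an explicit jump process on the support of the master field, and that $\gamma(\tau)\sim\pi^4/(3\tau^2)$ as $\tau\to\infty$. Finally, for $N\ge6$ and $t$ in any bounded range, we prove a logarithmic Sobolev inequality with constant $C\sigma^2$, where $C$ does not depend on $N$.
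\end{abstract}

\section{Introduction}

We first explain why the 't~Hooft parameter, which was brought into Riemannian statistics in order to approximate normalising factors, is also the natural parameter for a question about dynamics. We then summarise our answer and its relation to earlier work.

\subsection{Motivation}

Let $\PF$ be the space of positive definite Hermitian $N\times N$ matrices over $\F\in\{\R,\mathbb{C},\mathbb{H}\}$, and let $\beta=\dim_\R\F$. The Riemannian Gaussian distribution on $\PF$ has density proportional to $\exp(-d^2(X,\bar X)/2\sigma^2)$. It is a standard model for populations of covariance matrices \cite{Sa17,Sa18}. Heuveline, Said and Mostajeran \cite{HSM} studied it in the \textbf{large $N$ limit}, in which $N\to\infty$ and the \textbf{'t~Hooft parameter} $t=N\sigma^2$ is fixed. In this limit the partition function is determined by the limiting eigenvalue density, or \textbf{master field}, which depends on $\beta$ and $t$ only through
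\[
\tau=\beta t=\beta N\sigma^2 .
\]
This point of view is developed further in \cite{ST,Fo,SHM,Sa25}.

For the partition function, the eigenvectors play no role, since they are uniformly distributed and can be integrated out. They cannot be ignored when one studies the \textbf{Langevin diffusion} which has the Gaussian distribution as its equilibrium. This process is the Riemannian analogue of the Ornstein--Uhlenbeck process. Such diffusions underlie intrinsic sampling algorithms \cite{CZS,GV,BLST} and have been proposed as privacy mechanisms \cite{CJMH}. Their rate of relaxation is measured by the \textbf{spectral gap} $\lambda$, the best constant in the Poincar\'e inequality.

In Euclidean space, $\lambda=\sigma^{-2}$ in every dimension. On $\PF$, the convexity of the potential competes with a Ricci curvature of size $-\beta N/4$, and the Bakry--\'Emery criterion \cite{BGL} gives
\begin{equation}\label{eq:BE}
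\sigma^2\lambda\ \ge\ 1-\tau/4 .
\end{equation}
Thus $\tau/4$ is exactly the ratio of the two effects, and \eqref{eq:BE} says nothing once $\tau\ge4$. For real matrices of size $250$, this happens already at $\sigma\approx0.13$. Does the gap close in the large $N$ limit when $\tau$ is large, even though the master field shows no transition? If not, can it be computed from the master field?

\subsection{Outline}

We prove the following for each $\beta\in\{1,2,4\}$.
\begin{enumerate}
\item For $N\ge2$ and $\sigma\le\sigma_0$, the quantity $\sigma^2(1+t)^2\lambda$ lies between two positive constants depending only on $\sigma_0$ (Proposition~\ref{prop:order}).
\item For every fixed $t>0$, $\sigma^2\lambda$ converges as $N\to\infty$ to a number $\gamma(\tau)\in(0,1)$, given by a one-dimensional variational problem for the master field. Moreover, $\tau^2\gamma(\tau)\to\pi^4/3$ as $\tau\to\infty$ (Proposition~\ref{prop:limit}).
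\item For $N\ge6$ and $t\le t_0$, a logarithmic Sobolev inequality holds with constant $C(t_0)\sigma^2$ (Proposition~\ref{prop:lsi}).
\end{enumerate}
For each fixed $N$ and $\sigma$, a logarithmic Sobolev inequality with some finite constant follows from the general theory of Wang \cite{Wa}. Analyses of Riemannian Langevin algorithms assume such an inequality \cite{GV}, work under a dissipativity hypothesis \cite{CZS}, or do not track the dimension \cite{BLST}. We know of no earlier result which gives the order of $\lambda$ in $N$ when $\tau\ge4$, or its large $N$ limit for any $\tau>0$.

Section~\ref{sec:setup} separates the eigenvalues from the eigenvectors. The eigenvalues have a uniformly log-concave law, of the kind treated in \cite{CL}. The eigenvectors move by a weighted sum of infinitesimal rotations, as they do for Dyson Brownian motion \cite{BY}.

Section~\ref{sec:finite} concerns finite $N$. We locate the eigenvalues using the monotonicity behind the usual comparison principle for Dyson Brownian motion \cite[Section 4.3]{AGZ}, together with an explicit barrier. We then compare the motion of the eigenvectors with Kac's walk \cite{Ma,CCL}, by the path method of \cite{DSC}.

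Section~\ref{sec:large} treats the large $N$ limit. The main step is to reduce the motion of the eigenvectors to that of a single particle. Reductions of this kind go back to Aldous' conjecture, proved in \cite{CLR}, and have been studied for the inclusion process \cite{KS}, for walks on unitary groups \cite{AP} and for exchange models \cite{CQS}. We need only an asymptotic statement for dense weights, which we prove directly for the three fields at once.

Section~\ref{sec:lsi} proves the logarithmic Sobolev inequality, and Section~\ref{sec:concl} lists what remains open. The one-dimensional variational problem is analysed in the Appendix.

\section{The Langevin diffusion on positive definite matrices}\label{sec:setup}

In this section we define the spectral gap and derive the two elementary bounds on it which are used in the rest of the paper.

\subsection{Gaussian distributions and their spectral gap}

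Let $N\ge2$, and equip $\PF$ with the metric $|Y|_X^2=\operatorname{Re}\tr(X^{-1}YX^{-1}Y)$. As the isometry group is transitive, we may take $\bar X$ to be the identity. Let $\mu$ be the resulting Gaussian distribution.

\begin{defi}
The \textbf{Dirichlet form} of $\mu$ is $\cE(f)=\int|\nabla f|^2d\mu$. The \textbf{spectral gap} $\lambda$ is the infimum of $\cE(f)/\Var_\mu(f)$ over smooth non-constant $f\in L^2(\mu)$.
\end{defi}

The Hessian of $d^2(\cdot,\bar X)/2$ is at least the metric, with equality at $\bar X$. The smallest eigenvalue of the Ricci tensor is $-\beta N/4$. Hence the best lower bound for the Bakry--\'Emery tensor is $(1-\tau/4)/\sigma^2$, which gives \eqref{eq:BE}.

Let $K$ be $\mathrm{O}(N)$, $\U(N)$ or $\Sp(N)$, and let $T$ be its subgroup of diagonal matrices. Write $X=ue^ru^*$, with $u\in K$ and $r$ diagonal with entries in the chamber $r_1>\dots>r_N$. Under $\mu$ we may take $u$ to be Haar distributed and independent of $r$, and the law of $r$ is \cite{Sa18,SHM}
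\begin{equation}\label{eq:nu}
d\nu\ \propto\ \prod_i e^{-r_i^2/2\sigma^2}\prod_{i<j}\sinh^\beta\Big(\frac{r_i-r_j}{2}\Big)\,dr .
\end{equation}
Expectation under $\nu$ is denoted by $\E$. Since $\log\sinh$ is concave and the chamber is convex, we have \cite{BGL,CL}
\begin{equation}\label{eq:radial}
\Var_\nu(F)\le\sigma^2\,\E|\nabla F|^2,\qquad \Ent_\nu(F^2)\le2\sigma^2\,\E|\nabla F|^2 ,
\end{equation}
where $\Ent_\nu(G)=\E[G\log(G/\E G)]$. The function $\sum_ir_i$ is normally distributed with variance $N\sigma^2$, and its gradient has squared norm $N$. Therefore
\begin{equation}\label{eq:trivial}
\sigma^2\lambda\le1 .
\end{equation}

\subsection{Separating eigenvalues from eigenvectors}

We regard functions on $\PF$ as functions $f(r,u)$ which are right $T$-invariant in $u$. Let $q$ run over the standard real basis of $\F$, and set $\xi^q_{ij}=qE_{ij}-\bar qE_{ji}$. These matrices act on functions on $K$ as left-invariant vector fields. Define
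\[
\Omega_{ij}=-\frac12\sum_q(\xi_{ij}^q)^2,\qquad J(x)=\frac1{4\sinh^2(x/2)},\qquad J_{ij}=J(r_i-r_j).
\]
For symmetric positive weights $c=(c_{ij})$, let $H_c=\sum_{i<j}c_{ij}\Omega_{ij}$. Let $\kappa(c)$ be the smallest eigenvalue of $H_c$ on the functions of mean zero in $L^2(K/T)$. When $c_{ij}=J_{ij}$, we write $H_r$ and $\kappa(r)$.

The curve $u\exp(s\xi^q_{ij})$ moves $X$ with velocity $(e^{r_j}-e^{r_i})\,u(qE_{ij}+\bar qE_{ji})u^*$, which has squared length $2/J_{ij}$. These velocities are orthogonal to each other and to the orthonormal vectors $\partial/\partial r_i$. Hence
\begin{equation}\label{eq:polar}
\cE(f)=\E\big[\|\nabla_rf\|_K^2+\langle f,H_rf\rangle_K\big],
\end{equation}
where the subscript refers to $L^2(K)$ with normalised Haar measure.

By the first lemma, it is enough to bound $\kappa(r)$ from below for typical $r$.

\begin{lem}\label{lem:lower}
Let $0<\alpha\le1$. If $\nu(\sigma^2\kappa(r)<\alpha)\le\delta$, then $\sigma^2\lambda\ge\alpha(1-\sqrt\delta)$.
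\end{lem}

\begin{proof}
Write $f=\bar f(r)+f_0$, where $\bar f$ is the average of $f$ over $K$. Both the variance and the form \eqref{eq:polar} split accordingly, and $\bar f$ is covered by \eqref{eq:radial}. Let $F(r)=\|f_0(r,\cdot)\|_K$, so that $|\nabla F|\le\|\nabla_rf_0\|_K$. Let $B=\{\sigma^2\kappa(r)<\alpha\}$, and let $P$ be the projection onto constants in $L^2(\nu)$. By \eqref{eq:radial} and \eqref{eq:polar},
\[
\sigma^2\cE(f_0)\ge\Var_\nu(F)+\alpha\,\E[1_{B^c}F^2]\ge\alpha\,\langle F,(2-P-1_B)F\rangle_\nu .
\]
As $P$ and $1_B$ are orthogonal projections, $\|P+1_B\|\le1+\|P1_B\|\le1+\sqrt\delta$. Finally, $\E F^2=\Var_\mu(f_0)$.
\end{proof}

\begin{lem}\label{lem:upper}
Let $\phi:\R\to\R$ be smooth and non-constant, with bounded derivative. Put $\phi_i=\phi(r_i)$ and $\bar\phi=\frac1N\sum_i\phi_i$. Then
\[
\lambda\le\frac{\E\big[\sum_i\phi'(r_i)^2+\beta\sum_{i<j}J_{ij}(\phi_i-\phi_j)^2\big]}{\E\sum_i(\phi_i-\bar\phi)^2}.
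\]
\end{lem}

\begin{proof}
Let $A\neq0$ be real, diagonal and traceless. Take $f=\operatorname{Re}\tr(A\,\phi(\log X))=\sum_i\phi_ip_i$, where $p_i=u_i^*Au_i$ and $u_i$ is the $i$th column of $u$. The $p_i$ are exchangeable and sum to zero. So they are centred, and after rescaling $A$ we have $\langle p_i,p_j\rangle_K=\delta_{ij}-1/N$. The flow of $\xi_{ij}^q$ replaces $u_i$ by $u_i\cos s-u_j\bar q\sin s$, which gives $\Omega_{ij}p_i=\beta(p_i-p_j)$. Thus $\langle f,\Omega_{ij}f\rangle_K=\beta(\phi_i-\phi_j)^2$, and the claim follows from \eqref{eq:polar}.
\end{proof}

\section{The spectral gap at finite $N$}\label{sec:finite}

In this section we determine the gap up to constants, with no restriction on $t$.

\begin{prop}\label{prop:order}
For every $\sigma_0>0$ there is a constant $C$ such that, for $\beta\in\{1,2,4\}$, $N\ge2$ and $0<\sigma\le\sigma_0$,
\[
\frac{1}{C\sigma^2(1+N\sigma^2)^2}\ \le\ \lambda\ \le\ \frac{C}{\sigma^2(1+N\sigma^2)^2}.
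\]
\end{prop}

The proof rests on three lemmas. Throughout this section, $\lesssim$ and $\asymp$ hide constants depending only on $\sigma_0$.

\subsection{The location of the eigenvalues}

Set
\[
h=\beta\sigma^2=\frac\tau N,\qquad r_i^\circ=h\Big(\frac{N+1}2-i\Big),\qquad b_i(r)=\frac h2\sum_{j\ne i}\coth\frac{r_i-r_j}2 .
\]
The density \eqref{eq:nu} vanishes on the walls of the chamber. So integration by parts gives
\begin{equation}\label{eq:ibp}
\E\big[(r_i-b_i(r))\,e^{sr_i}\big]=\sigma^2s\,\E e^{sr_i},\qquad s\in\R .
\end{equation}

\begin{lem}\label{lem:barrier}
Suppose that $R_1>\dots>R_N$ and that $b_i(R)\le R_i$ for all $i$. Then, for $s\ge0$,
\[
\sum_i\E e^{s(r_i-R_i)}\le Ne^{\sigma^2s^2/2}.
\]
\end{lem}

\begin{proof}
Let $y_i=r_i-R_i$ and $M(s)=\sum_i\E e^{sy_i}$. We have
\[
\sum_ie^{sy_i}\big(b_i(r)-b_i(R)\big)=\frac h2\sum_{i<j}(e^{sy_i}-e^{sy_j})\Big(\coth\frac{r_i-r_j}2-\coth\frac{R_i-R_j}2\Big).
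\]
Every term on the right is non-positive, because $y_i-y_j=(r_i-r_j)-(R_i-R_j)$ and $\coth$ decreases on $(0,\infty)$. Hence $\sum_ie^{sy_i}b_i(r)\le\sum_ie^{sy_i}R_i$. Now \eqref{eq:ibp} gives $M'(s)\le\sigma^2sM(s)$, and $M(0)=N$.
\end{proof}

\begin{lem}\label{lem:rigid}
For all $N\ge2$, $\sigma>0$ and $s\ge0$,
\[
\sum_i\E e^{s|r_i-r_i^\circ|}\le2Ne^{7s+\sigma^2s^2/2}.
\]
\end{lem}

\begin{proof}
The function $\psi(z)=\sqrt{z^2+z}$ is concave on $(0,\infty)$, with $\psi'\ge1$ and $z\le\psi(z)\le z+\frac12$. Put
\[
R_i=h\,\frac{N+1}2-\psi(hi)+7,\qquad\text{so that}\qquad r_i^\circ+6.5\le R_i\le r_i^\circ+7 .
\]
We will show that $b_i(R)\le r_i^\circ+6.5$. The claim then follows from Lemma~\ref{lem:barrier} and the invariance of $\nu$ under $r\mapsto(-r_N,\dots,-r_1)$.

Let $g(y)=1/(e^y-1)$, so that $\frac12\coth\frac y2=\frac12+g(y)$. Fix $i$ and put $z=hi$. Then
\[
b_i(R)-r_i^\circ\le h\sum_{m\ge1}G(hm),\qquad G(y)=g(\Delta_+)-1_{\{y<z\}}\,g(\Delta_-),
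\]
where
\[
\Delta_\pm=|\psi(z\pm y)-\psi(z)|=\frac{y\,(2z+1\pm y)}{\psi(z\pm y)+\psi(z)} .
\]
Since $\Delta_+\ge y$, we always have $G(y)\le g(y)$. If $y\ge z$, then
\[
G(y)\le\frac1{\Delta_+}\le\frac{2\psi(2y)}{y(y+1)}\le\frac3{\sqrt y}.
\]
If $y<z$, then $\Delta_+\le\Delta_-$ by concavity. As $-g'(x)=J(x)\le x^{-2}$, we get
\[
G(y)\le\frac1{\Delta_+}-\frac1{\Delta_-}\le\frac{\psi(z+y)-\psi(z-y)}{y(2z+1)}=\frac2{\psi(z+y)+\psi(z-y)}\le\frac2{\sqrt y}.
\]
Thus $G$ is bounded above by the decreasing function $\min(3/\sqrt y,\,g(y))$, and
\[
b_i(R)-r_i^\circ\le\int_0^1\frac{3\,dy}{\sqrt y}+\int_1^\infty g(y)\,dy=6-\log(1-e^{-1})<6.5 .\qedhere
\]
\end{proof}

We record a consequence for $Y_i=e^{|r_i-r_i^\circ|}$. Suppose that $\sigma\le\sigma_0$ and $\tau\ge1$, and take $s=1+\sigma^{-2}$. Then $N\tau^{-s}\le1/h\le e^s$ and $\sigma^2s^2\le(1+\sigma_0^2)s$. By Markov's inequality there is $C=C(\sigma_0)$ such that
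\begin{equation}\label{eq:max}
\nu\big(\max_iY_i\le C\tau\big)\ge3/4 .
\end{equation}

\subsection{Comparison with Kac's walk}

Let $K$ act on $L^2(K)$ by right translation, and let $k_{ij}(\theta)=\exp(\theta\xi_{ij}^1)\in\SO(N)$ be the rotation in the $(i,j)$ plane. We use the known spectral gap of Kac's walk on $\SO(N)$ \cite{Ma,CCL}, in the following form. In any unitary representation of $\SO(N)$, let $P$ and $P_{ij}$ be the projections onto the vectors fixed by $\SO(N)$ and by all $k_{ij}(\theta)$, respectively. Then
\begin{equation}\label{eq:kac}
\sum_{i<j}\|v-P_{ij}v\|^2\ge\frac{N+2}4\,\|v-Pv\|^2 .
\end{equation}

\begin{lem}\label{lem:kac}
Let $v$ be a smooth function of mean zero on $K/T$, and put $\eta_{ij}=\sup_\theta\|k_{ij}(\theta)v-v\|_K$. Then, for distinct $i,j,l$,
\[
\eta_{ij}^2\le2\pi^2\langle v,\Omega_{ij}v\rangle_K,\qquad \eta_{il}\le2\eta_{ij}+\eta_{jl},\qquad \|v\|_K^2\le\frac{256}N\sum_{i<j}\eta_{ij}^2 .
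\]
\end{lem}

\begin{proof}
The first bound follows from $\eta_{ij}\le\pi\|\xi^1_{ij}v\|_K$. For the other two, note that $k\mapsto\|kv-v\|_K$ is subadditive. The second bound holds because $k_{il}(\theta)$ is the conjugate of $k_{jl}(\pm\theta)$ by $k_{ij}(\pi/2)$.

For the third, let $\varepsilon=\|v-Pv\|_K$. By \eqref{eq:kac}, $\varepsilon^2\le\frac4N\sum_{i<j}\eta_{ij}^2$. Each element of $\SO(N)$ moves $v$ by at most $2\varepsilon$, and $T$ fixes $v$. We have $\mathrm{O}(N)=\SO(N)\,T$, and the Cartan decompositions $\U(N)=\SO(N)\,T\,\SO(N)$ and $\Sp(N)=\U(N)\,T\,\U(N)$. So every $k\in K$ is a product of elements of $T$ and at most four elements of $\SO(N)$. Hence $\|kv-v\|_K\le8\varepsilon$, and averaging over $k$ gives $\|v\|_K\le8\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
For $\tau\le2$ the result follows from \eqref{eq:BE} and \eqref{eq:trivial}. So assume $\tau>2$.

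\emph{Lower bound.} Let $\ell=\max(1,\lfloor1/h\rfloor)$, so that $\ell\asymp1/h$ and $N\ge2\ell$. Divide $\{1,\dots,N\}$ into at least two consecutive blocks with sizes in $[\ell,2\ell)$. Write $i\sim j$ if $i$ and $j$ lie in adjacent blocks, and let $\mathsf{E}$ be the set of such pairs. Each index has at most $4\ell$ neighbours. With $v$ as in Lemma~\ref{lem:kac}, put
\[
D_i=\frac1\ell\sum_{j\sim i}\eta_{ij},\qquad D=\frac1{\ell^2}\sum_{\mathsf{E}}\eta_{ij}.
\]
Suppose that $i\neq j$ are not neighbours. If they lie in different blocks, join them by a path through one uniformly chosen index in each intermediate block, independently. If they lie in the same block, join them through one uniformly chosen index of an adjacent block. By Lemma~\ref{lem:kac}, $\eta_{ij}$ is at most twice the sum of $\eta$ along the path. Averaging over paths gives $\eta_{ij}\le2(D_i+D_j+D)$. The other two bounds of Lemma~\ref{lem:kac} and the Cauchy--Schwarz inequality now give
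\begin{align}
\|v\|_K^2&\lesssim\frac1N\sum_{\mathsf{E}}\eta_{ij}^2+\sum_iD_i^2+ND^2
\lesssim\frac1\ell\sum_{\mathsf{E}}\eta_{ij}^2+\frac N{\ell^4}\Big(\sum_{\mathsf{E}}\eta_{ij}\Big)^2\notag\\
&\lesssim\Big(\frac1\ell\max_{\mathsf{E}}J_{ij}^{-1}+\frac N{\ell^4}\sum_{\mathsf{E}}J_{ij}^{-1}\Big)\langle v,H_rv\rangle_K .\label{eq:path}
\end{align}
For $i\sim j$ we have $J_{ij}^{-1}\le e^{|r_i-r_j|}\le e^{4\ell h}Y_iY_j\lesssim Y_i^2+Y_j^2$. By \eqref{eq:max} and Lemma~\ref{lem:rigid} with $s=2$, there is an event of probability at least $1/2$ on which $\max_iY_i\lesssim\tau$ and $\sum_iY_i^2\lesssim N$. On this event the bracket in \eqref{eq:path} is
\[
\lesssim\tau^2/\ell+N^2/\ell^3\lesssim\sigma^2\tau^2 .
\]
So $\sigma^2\kappa(r)\gtrsim\tau^{-2}$ on this event, and Lemma~\ref{lem:lower} gives $\sigma^2\lambda\gtrsim\tau^{-2}$.

\emph{Upper bound.} We apply Lemma~\ref{lem:upper} with $\phi(x)=x$. Since $x^2J(x)\lesssim e^{-|x|/2}$, Lemma~\ref{lem:rigid} gives
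\[
\E\sum_{i<j}J_{ij}(r_i-r_j)^2\lesssim\sum_{i<j}e^{-h(j-i)/2}\,\E(Y_i+Y_j)\lesssim N/h .
\]
So the numerator is $\lesssim N/\sigma^2$. For the denominator, \eqref{eq:ibp} with $s=0$ gives
\[
\E\sum_ir_i^\circ r_i=\frac h2\sum_{i<j}(r_i^\circ-r_j^\circ)\,\E\coth\frac{r_i-r_j}2\ge\frac h2\sum_{i<j}(r_i^\circ-r_j^\circ)=\sum_i(r_i^\circ)^2 .
\]
As $\sum_ir_i^\circ=0$, the Cauchy--Schwarz inequality yields
\[
\E\sum_i(r_i-\bar r)^2\ge\sum_i(r_i^\circ)^2=\frac{h^2N(N^2-1)}{12}\ge\frac{N\tau^2}{16}.
\]
Hence $\sigma^2\lambda\lesssim\tau^{-2}$.
\end{proof}

\begin{rem}\label{rem:hyp}
Polynomial decay of the gap is not a general feature of symmetric spaces. Consider the hyperbolic space of curvature $-1$ and dimension $n\ge4$. Let $\E_n$ refer to the radial law of its Gaussian distribution, which is proportional to $e^{-r^2/2\sigma^2}\sinh^{n-1}r\,dr$. A first spherical harmonic gives
\[
\lambda\le(n-1)\,\E_n\sinh^{-2}r=\frac{n-1}{\E_{n-2}\sinh^2r}\le\frac{n-1}{\sinh^2((n-3)\sigma^2)} .
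\]
The last step uses Jensen's inequality and $\E_{n-2}\,r=(n-3)\sigma^2\,\E_{n-2}\coth r$. At fixed $\sigma$ this bound is exponentially small in $n$. On $\PF$ the rate $J_{1N}$ is typically exponentially small too, but the rotation $k_{1N}$ can be assembled from fast rotations between nearby indices.
\end{rem}

\section{The large $N$ limit}\label{sec:large}

We now fix $t>0$, put $\sigma^2=t/N$, and compute the limit of $\sigma^2\lambda$.

\subsection{The gap in terms of the master field}

In the logarithmic variable, the master field is the probability density
\begin{equation}\label{eq:rho}
\rho(x)=\frac2{\pi\tau}\arccos\Big(e^{-\tau/4}\cosh\frac x2\Big),\qquad|x|\le a=2\operatorname{arccosh}(e^{\tau/4}).
\end{equation}
See \cite{Mar,HSM,Fo}, and \cite[Proposition 3]{SHM} for this normalisation. It is the equilibrium measure of \eqref{eq:nu}. That is, it minimises $\frac1\tau\int x^2d\rho-\iint\log|\sinh\frac{x-y}2|\,d\rho\,d\rho$ among probability measures. In particular, it solves the saddle-point equation
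\begin{equation}\label{eq:saddle}
x=\frac\tau2\ \mathrm{p.v.}\!\int\coth\Big(\frac{x-y}2\Big)\rho(y)\,dy,\qquad|x|<a .
\end{equation}

\begin{defi}
The \textbf{planar gap} is
\[
\gamma(\tau)=\inf_\phi\frac{\cQ(\phi)}{\Var_\rho(\phi)},\qquad
\cQ(\phi)=\frac\tau2\iint\frac{(\phi(x)-\phi(y))^2}{4\sinh^2\frac{x-y}2}\,\rho(x)\rho(y)\,dx\,dy,
\]
where the infimum is over non-constant $\phi\in L^2(\rho)$.
\end{defi}

Thus $\cQ$ is the Dirichlet form of a particle which jumps from $x$ to $dy$ at rate $\tau J(x-y)\rho(y)dy$. With $(x-y)^{-2}$ in place of $J(x-y)$, it would be the form in the free Poincar\'e inequality \cite{LP}.

\begin{prop}\label{prop:limit}
Let $\beta\in\{1,2,4\}$ and $t>0$. If $N\to\infty$ with $N\sigma^2=t$, then
\[
\sigma^2\lambda\ \longrightarrow\ \gamma(\beta t).
\]
We have $0<\gamma(\tau)<1$ for every $\tau>0$, and $\tau^2\gamma(\tau)\to\pi^4/3$ as $\tau\to\infty$.
\end{prop}

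\begin{rem}
The universality in $\beta$ observed in \cite{HSM} therefore extends to the gap. By \eqref{eq:radial}, every function of the eigenvalues relaxes at rate at least $\sigma^{-2}$. Since $\gamma<1$, the slowest observables involve the eigenvectors. The proof shows that observables of the form $\operatorname{Re}\tr(A\,\phi(\log X))$ are asymptotically optimal. So monitoring only the spectrum, or the distance to the mean, overestimates the rate of relaxation by a factor of order at least $(1+t)^2$.
\end{rem}

The statements about $\gamma$ alone are proved in the Appendix. For the convergence we need one lemma on the eigenvalues and one on the eigenvectors. Let $I_1,\dots,I_N$ be the partition of $[-a,a]$ into intervals of $\rho$-mass $1/N$, numbered from right to left.

\begin{lem}\label{lem:quantile}
In the large $N$ limit, $\max_i\sup_{x\in I_i}|r_i-x|\to0$ in probability.
\end{lem}

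\begin{proof}
Let $z_1>\dots>z_N$ maximise $\prod_{i<j}\sinh(\frac{z_i-z_j}2)\,e^{-(z_i^2+z_j^2)/2\tau}$. By strict log-concavity the maximiser is unique, so $z_{N+1-i}=-z_i$. The points $e^{z_i}$ are the weighted Fekete points of the admissible weight $y^{-1/2}\exp(-\log^2y/2\tau)$ on $[0,\infty)$. By \cite[Section III.1]{SaT}, the empirical measure of the $z_i$ converges to $\rho$, and the $z_i$ lie in the set where the effective potential
\[
\frac{x^2}{2\tau}-\int\log\Big|\sinh\frac{x-y}2\Big|\,\rho(y)\,dy
\]
is minimal. This potential is continuous, minimal on $[-a,a]$, and strictly convex on each complementary half-line. So that set is $[-a,a]$. The quantile function of $\rho$ is uniformly continuous, and hence $\max_i\sup_{x\in I_i}|z_i-x|\to0$.

The critical point equations for $z$ read $b_i(z)=(1-\frac1N)z_i$. Since $b$ is translation invariant, $R_i=z_i+a/N$ satisfies the hypothesis of Lemma~\ref{lem:barrier}. Taking $s=\sqrt N$ there, we obtain
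\[
\nu\big(\max_i(r_i-R_i)>\varepsilon\big)\le Ne^{t/2-\varepsilon\sqrt N}\longrightarrow0 .
\]
The bound in the other direction follows by symmetry.
\end{proof}

\subsection{Reduction to one particle}

For weights $c$, let $\Lambda(c)$ be the minimum of $\sum_{i<j}c_{ij}(\phi_i-\phi_j)^2$ over unit vectors $\phi\in\R^N$ with sum zero. The proof of Lemma~\ref{lem:upper} shows that $\kappa(c)\le\beta\Lambda(c)$. We need an approximate converse.

\begin{lem}\label{lem:dense}
Let $N\ge3$ and $0<c_0\le c_{ij}\le c_1$ for all $i\ne j$. Then $\kappa(c)\ge\beta\Lambda(c)-C\sqrt N$, where $C$ depends only on $c_0$ and $c_1$.
\end{lem}

\begin{proof}
In the real case, replace $K$ and $T$ by their intersections with $\SO(N)$. This does not change $K/T$. By the Peter--Weyl theorem, it suffices to bound $\langle v,H_cv\rangle$ for a $T$-fixed unit vector $v$ in a non-trivial irreducible representation $V$ of $K$. The facts about representations used below can be found in \cite{GW}. Write $\Lambda=\Lambda(c)$, and note that $\Lambda\le c_1N$.

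\emph{Step 1: large representations.} Let $(n_i)$ be the highest weight of $V$, and put $|n|=\sum_i|n_i|$. On $T$-fixed vectors, $\sum_{i<j}\Omega_{ij}$ agrees with the Casimir operator. For $\beta=1,2,4$, its value is respectively
\[
\frac12\sum_{i\le N/2}|n_i|(|n_i|+N-2i),\qquad\sum_in_i^2+\sum_{i<j}(n_i-n_j),\qquad\sum_in_i(n_i+2N-2i+2).
\]
Each of these is at least $N|n|/4$. In the first and third cases this follows from $n_i^2\ge|n_i|$ and Chebyshev's sum inequality. In the second case $\sum_jn_j=0$, because $V$ has a $T$-fixed vector, and so $\sum_j|n_i-n_j|\ge N|n_i|$. Consequently, if $|n|\ge m_0=16c_1/c_0$, then $\langle v,H_cv\rangle\ge4c_1N\ge\beta\Lambda$.

\emph{Step 2: the action on tensors.} Now let $|n|<m_0$. Consider $W=\F^N=\bigoplus_iW_i$ as a real representation of $K$. Then $V$ embeds in the complexification of $W^{\otimes m}$ for some $m\le|n|$, with tensor products taken over $\R$. Choose $m$ minimal. We have $m\ge2$, since $V$ is non-trivial and $W$ has no non-zero $T$-fixed vector. For a word $w\in\{1,\dots,N\}^m$, let $v_w$ be the component of $v$ in $W_{w_1}\otimes\dots\otimes W_{w_m}$. Put $d_i=\sum_{j\ne i}c_{ij}$. Since $-(\xi_{ij}^q)^2$ is the projection of $W$ onto $W_i\oplus W_j$,
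\begin{equation}\label{eq:tensor}
\langle v,H_cv\rangle=\frac\beta2\sum_w|v_w|^2\sum_{p=1}^md_{w_p}-\sum_{p<p'}\langle v,S^{(pp')}v\rangle,
\qquad S=\sum_{i<j}c_{ij}\sum_q\xi_{ij}^q\otimes\xi_{ij}^q ,
\end{equation}
where $S^{(pp')}$ denotes $S$ acting in positions $p$ and $p'$.

For $i\ne j$, the operator $S$ maps $W_i\otimes W_j$ to $W_j\otimes W_i$. On the sum of these spaces its norm is at most $\beta c_1$. It also preserves $\bigoplus_iW_i\otimes W_i$, where its diagonal blocks vanish and its $(i,j)$ block is
\[
c_{ij}\sum_qL_q\otimes L_q=\beta c_{ij}\Pi .
\]
Here $L_q$ is left multiplication on $\F$, and $\Pi$ is the average of $L_q\otimes L_q$ over all $q$ of modulus one. The equality holds because $L_q\otimes L_q$ is quadratic in $q$. Under the identification $\F\otimes\F=\operatorname{End}_\R(\F)$, the operator $\Pi$ is the orthogonal projection onto the right multiplications. Right multiplications on $\F^N$ commute with $K$. Hence the contraction $x\mapsto\sum_i\Pi x_{ii}$ on $W\otimes W$ is $K$-invariant. By the minimality of $m$, it annihilates $V$ when applied in any two positions.

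\emph{Step 3: one pair of positions.} Fix $p<p'$ and a word $\omega$ filling the other $m-2$ positions. Let $y_i=\Pi^{(pp')}v_{(i,i,\omega)}$. By Step 2, $\sum_iy_i=0$. Let $z_i=0$ if the letter $i$ occurs in $\omega$, and $z_i=y_i$ otherwise. The vectors $y$ and $z$ differ in fewer than $m$ entries. Therefore, with $|y|^2=\sum_i|y_i|^2$,
\[
\Big|\sum_iz_i\Big|^2\le m|y|^2,\qquad
\Big|\sum_{i\ne j}c_{ij}\big(\langle y_i,y_j\rangle-\langle z_i,z_j\rangle\big)\Big|\le2c_1\sqrt{mN}\,|y|^2 .
\]
By the definition of $\Lambda$,
\[
\sum_{i\ne j}c_{ij}\langle z_i,z_j\rangle=\sum_id_i|z_i|^2-\sum_{i<j}c_{ij}|z_i-z_j|^2\le\sum_i(d_i-\Lambda)|z_i|^2+\frac\Lambda N\Big|\sum_iz_i\Big|^2 .
\]
Testing $\Lambda$ on the centred indicator of $i$ gives $\Lambda\le\frac N{N-1}d_i\le d_i+c_1$. So $d_i'=d_i-\Lambda+c_1$ is non-negative, and
\begin{equation}\label{eq:pair}
\sum_{i\ne j}c_{ij}\langle y_i,y_j\rangle\le\sum_{i\notin\omega}d_i'\,|v_{(i,i,\omega)}|^2+C\sqrt N\sum_i|v_{(i,i,\omega)}|^2 .
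\end{equation}

\emph{Step 4: summation.} Sum \eqref{eq:pair} over $\omega$ and over $p<p'$. A word $w$ contributes to the first term on the right only through pairs $\{p,p'\}$ carrying a letter which occurs exactly twice in $w$. These pairs are disjoint. Hence
\[
\sum_{p<p'}\langle v,S^{(pp')}v\rangle\le\frac\beta2\sum_w|v_w|^2\sum_{p=1}^md'_{w_p}+C\sqrt N .
\]
By \eqref{eq:tensor}, $\langle v,H_cv\rangle\ge\frac{\beta m}2(\Lambda-c_1)-C\sqrt N$. Since $2\le m\le m_0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
The last sentence of the proposition is contained in Lemmas~\ref{lem:gamma} and~\ref{lem:asym} of the Appendix.

\emph{Upper bound.} Let $\phi\in C_c^\infty(\R)$ be non-constant on $[-a,a]$. The function $J(x-y)(\phi(x)-\phi(y))^2$ extends to a bounded continuous function on $\R^2$. By Lemma~\ref{lem:quantile}, the empirical measure of $r$ converges to $\rho$ in probability. Divide the numerator and the denominator in Lemma~\ref{lem:upper} by $N$, and use $\sigma^2\beta/N=\tau/N^2$. This gives $\limsup\sigma^2\lambda\le\cQ(\phi)/\Var_\rho(\phi)$. By Lemma~\ref{lem:gamma}(2), $\limsup\sigma^2\lambda\le\gamma(\tau)$.

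\emph{Lower bound.} For $A\ge1$, let $J_A=\min(J,A)$, and define $\cQ_A$ and $\gamma_A$ with $J_A$ in place of $J$. Take $c_{ij}=J_A(r_i-r_j)$, so that $\kappa(r)\ge\kappa(c)$. By Lemma~\ref{lem:quantile}, these weights lie in $[J_A(2a+1),A]$ with probability tending to one. Given $\phi\in\R^N$ with sum zero, let $\Phi$ be equal to $\phi_i$ on $I_i$. Then $\Var_\rho(\Phi)=|\phi|^2/N$. Since $J_A$ is continuous and positive, Lemma~\ref{lem:quantile} also gives
\[
\cQ_A(\Phi)\le(1+o(1))\,\frac\tau{N^2}\sum_{i<j}c_{ij}(\phi_i-\phi_j)^2 ,
\]
where $o(1)$ tends to zero in probability and does not depend on $\phi$. Thus $\sigma^2\beta\Lambda(c)\ge\gamma_A-o(1)$. As $\sigma^2\sqrt N\to0$, Lemma~\ref{lem:dense} gives $\sigma^2\kappa(r)\ge\gamma_A-o(1)$. Since $\gamma_A\le\gamma(\tau)<1$, Lemma~\ref{lem:lower} applies, and $\liminf\sigma^2\lambda\ge\gamma_A$. Finally, $\gamma_A\to\gamma(\tau)$ as $A\to\infty$, by Lemma~\ref{lem:gamma}(3).
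\end{proof}

\section{A logarithmic Sobolev inequality}\label{sec:lsi}

For bounded $t$, the Poincar\'e inequality can be strengthened.

\begin{prop}\label{prop:lsi}
For every $t_0>0$ there is a constant $C$ such that, for $\beta\in\{1,2,4\}$, $N\ge6$ and $N\sigma^2\le t_0$, every smooth $f\in L^2(\mu)$ satisfies
\[
\Ent_\mu(f^2)\le C\sigma^2\,\cE(f).
\]
\end{prop}

\begin{rem}
By \cite[Chapter 5]{BGL}, it follows under the same assumptions that every $1$-Lipschitz function satisfies $\mu(f-\int f\,d\mu>y)\le e^{-y^2/C\sigma^2}$. Also, relative entropy decays along the Langevin diffusion at rate at least $4/(C\sigma^2)$.
\end{rem}

The difficulty is that an outlying eigenvalue almost freezes its eigenvector. The following lemma shows that the resulting loss of entropy is of order $N$ per outlier, rather than $N^2$.

\begin{lem}\label{lem:defect}
There is an absolute constant $C$ such that, for $N\ge6$, all $w_1,\dots,w_N\ge0$ and all smooth $v$ on $K/T$,
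\[
\Ent_K(v^2)\le\frac CN\sum_{i<j}e^{-2\max(w_i,w_j)}\langle v,\Omega_{ij}v\rangle_K+CN\|v\|_K^2\sum_iw_i .
\]
\end{lem}

\begin{proof}
Consider a compact connected manifold of dimension $n\ge3$, with Ricci curvature at least $\varrho>0$ and normalised volume. For $\|v\|=1$, one has $\Ent(v^2)\le\frac n2\log(1+\frac4{n\varrho}\|\nabla v\|^2)$; see \cite[Section 6.8]{BGL}. Since $\log(1+x)\le e^{-2w}x+2w$ for $x,w\ge0$, it follows that, for all $v$,
\begin{equation}\label{eq:entropy}
\Ent(v^2)\le\frac{2e^{-2w}}\varrho\|\nabla v\|^2+nw\|v\|^2 .
\end{equation}

After a permutation, we may assume that $w_1\ge\dots\ge w_N$. Let $K_i\subset K$ be the subgroup fixing the first $i$ basis vectors, and put $v_i(u)=(\int_{K_i}v^2(uk)\,dk)^{1/2}$. With $l=\lfloor N/2\rfloor$,
\begin{equation}\label{eq:chain}
\Ent_K(v^2)=\sum_{i=1}^l\int_Kv_i^2\log\frac{v_i^2}{v_{i-1}^2}+\int_Kv^2\log\frac{v^2}{v_l^2}.
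\end{equation}

The $i$th term is an average of entropies of $v_i^2$ on copies of the unit sphere $K_{i-1}/K_i$. This sphere has dimension between $3$ and $4N$, and Ricci curvature at least $N/3$. As $v_i$ is $T$-invariant, its squared gradient on the sphere is $\sum_{j>i}\sum_q|\xi_{ij}^qv_i|^2$. The adjoint action of $K_i$ preserves the span of these $\xi^q_{ij}$ and is orthogonal on it. So by the Cauchy--Schwarz inequality, the integral of this squared gradient is at most $2\sum_{j>i}\langle v,\Omega_{ij}v\rangle_K$. We apply \eqref{eq:entropy} to this term with $w=w_i$.

The last term of \eqref{eq:chain} is an average of entropies on cosets of $K_l$. By $T$-invariance, we may replace $K_l$ by $\SO(N-l)$, $\mathrm{SU}(N-l)$ or $\Sp(N-l)$. For the metric $\frac12\operatorname{Re}\tr(\xi^*\xi)$, these groups have Ricci curvature at least a positive absolute constant times $N$, since $N-l\ge\max(3,N/2)$. Their dimension is at most $3N^2$. The squared gradient of $v$ along them integrates to $2\sum_{l<i<j}\langle v,\Omega_{ij}v\rangle_K$. We apply \eqref{eq:entropy} with $w=w_{l+1}$. To finish, note that $w_{l+1}\ge w_i$ for $i>l$, and that $w_{l+1}\le\frac2N\sum_iw_i$.
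\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lsi}]
For $\tau\le2$ the Bakry--\'Emery criterion applies. So let $\tau>2$. Then $N$ is comparable to $\sigma^{-2}$, and all constants below depend only on $t_0$.

We have $|r_i^\circ|\le\tau/2$. So by \eqref{eq:max}, there is a constant $L$ with $\nu([-L,L]^N)\ge3/4$. Let $D(r)$ be the Euclidean distance from $r$ to this cube, and let $w_i=(|r_i|-L-1)_+$. Then
\[
\sum_iw_i\le D^2,\qquad J_{ij}\ge e^{-|r_i|-|r_j|}\ge e^{-2L-2}e^{-2\max(w_i,w_j)}.
\]
Put $F(r)=\|f(r,\cdot)\|_K$. By \eqref{eq:radial}, $\Ent_\nu(F^2)\le2\sigma^2\cE(f)$. Together with Lemma~\ref{lem:defect}, this gives
\[
\Ent_\mu(f^2)=\Ent_\nu(F^2)+\E\Ent_K(f^2)\le C\sigma^2\cE(f)+C\sigma^{-2}\,\E[D^2F^2].
\]
The function $D$ is $1$-Lipschitz and vanishes with probability at least $3/4$. Hence $\frac34(\E D)^2\le\Var_\nu(D)\le\sigma^2$. Herbst's argument applied to \eqref{eq:radial} gives $\nu(D>\E D+y)\le e^{-y^2/2\sigma^2}$, and so $\E e^{D^2/8\sigma^2}\le C$. By the variational formula for entropy,
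\[
\frac1{8\sigma^2}\E[D^2F^2]\le\Ent_\nu(F^2)+\E[F^2]\log\E e^{D^2/8\sigma^2}.
\]
We conclude that $\Ent_\mu(f^2)\le C\sigma^2\cE(f)+C\int f^2d\mu$. Apply this to $\tilde f=f-\int f\,d\mu$. Rothaus' inequality \cite[Section 5.1]{BGL} states that $\Ent_\mu(f^2)\le\Ent_\mu(\tilde f^2)+2\Var_\mu(f)$. Proposition~\ref{prop:order} gives $\Var_\mu(f)\le C\sigma^2\cE(f)$, which completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

The failure of the curvature criterion at $\beta t=4$ does not signal a loss of the spectral gap. For every $t$, the rescaled gap has a positive large $N$ limit, which is determined by the master field alone. For bounded $\sigma$, the relaxation time is of order $\sigma^2(1+t)^2$, and for large $t$ the slow motion is a diffusion of the eigenvectors along the spectrum.

Several questions remain. At fixed $\sigma$ we have found the order of $\lambda$, but we have not shown that $N^2\lambda$ converges. The constant $\pi^4/3$ is obtained by letting first $N$ and then $t$ tend to infinity. Our logarithmic Sobolev constant grows exponentially with $t_0$, and we do not know whether the true growth is quadratic. Our results concern the diffusion in continuous time, so the cost of a sampling algorithm also requires a discretisation estimate. Finally, we have not treated the Siegel domain, the other main example of \cite{HSM}, and it would be interesting to know whether the same function $\gamma$ appears there.

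\appendices

\section{Properties of the planar gap}

Recall that $\cQ_A$ and $\gamma_A$ are defined with the kernel $J_A=\min(J,A)$. For fixed $\tau$, the density \eqref{eq:rho} is even, decreasing in $|x|$, and comparable to $\sqrt{a^2-x^2}$.

\begin{lem}\label{lem:gamma}
Let $\tau>0$.
\begin{enumerate}
\item We have $0<\gamma(\tau)<1$.
\item The infimum defining $\gamma(\tau)$ may be restricted to $\phi\in C_c^\infty(\R)$.
\item We have $\gamma_A\to\gamma(\tau)$ as $A\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
1) On the support of $\rho\otimes\rho$ we have $J(x-y)\ge J(2a)$, so $\gamma(\tau)\ge\tau J(2a)>0$. For $\phi(x)=x$ we have $\cQ(\phi)<\tau/2$, since $x^2J(x)<1$. On the other hand, multiplying \eqref{eq:saddle} by $x\rho(x)$ and integrating gives
\[
\Var_\rho(\phi)=\frac\tau2\iint\frac{x-y}2\coth\frac{x-y}2\,d\rho\,d\rho\ge\frac\tau2 .
\]

2) The form $\cQ(\phi)$ is comparable to the squared norm in $L^2(\rho\otimes\rho)$ of $\partial\phi(x,y)=(\phi(x)-\phi(y))/(x-y)$. Suppose that it is finite. For $\frac12\le s<1$ we have $\rho(x)\le\rho(sx)$. So the dilations by $s$ are uniformly bounded on $L^2(\rho)$ and on $L^2(\rho\otimes\rho)$, and they converge strongly to the identity as $s\to1$. Thus $\phi_s(x)=\phi(sx)$ satisfies $\phi_s\to\phi$ and $\partial\phi_s\to\partial\phi$ in these spaces. For fixed $s$, the functions $\phi_s$ and $\partial\phi_s$ are square integrable for Lebesgue measure on neighbourhoods of $[-a,a]$ and $[-a,a]^2$. Mollifying $\phi_s$ averages $\partial\phi_s$ over small diagonal translations, and therefore approximates both functions in $L^2$.

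3) The numbers $\gamma_A$ increase to some $\gamma_\infty\le\gamma(\tau)$. We can write
\[
\cQ_B(\phi)=\int d_B\,\phi^2d\rho-\langle\phi,\mathcal{K}_B\phi\rangle_\rho,\qquad d_B(x)=\tau\int J_B(x-y)\,d\rho(y),
\]
where $\mathcal{K}_B$ is a compact operator. As $B\to\infty$, the continuous functions $d_B$ increase to $+\infty$ at every point of $[-a,a]$. This includes the endpoints, because $\int_0^1y^{-2}\sqrt y\,dy=\infty$. By Dini's theorem, $\min_{[-a,a]}d_B\to\infty$.

Choose centred unit vectors $\phi_A\in L^2(\rho)$ with $\cQ_A(\phi_A)\le\gamma_A+1/A$. Pass to a sequence $A\to\infty$ along which they converge weakly to some $\phi$. For fixed $B$, weak lower semicontinuity gives $\cQ_B(\phi)\le\gamma_\infty$. By monotone convergence, $\cQ(\phi)\le\gamma_\infty$. The compactness of $\mathcal{K}_B$ gives
\[
(\min d_B)\,\limsup_A\|\phi_A-\phi\|^2_\rho\le\limsup_A\cQ_B(\phi_A-\phi)\le4\gamma_\infty .
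\]
Letting $B\to\infty$, we see that the convergence is strong. So $\phi$ is a centred unit vector, and $\gamma(\tau)\le\cQ(\phi)\le\gamma_\infty$.
\end{proof}

\begin{lem}\label{lem:asym}
We have $\tau^2\gamma(\tau)\to\pi^4/3$ as $\tau\to\infty$.
\end{lem}

\begin{proof}
Put $\theta=\tau\rho$. By \eqref{eq:rho}, we have $\theta\le1$ and $\tau/2\le a\le\tau/2+2$. Moreover,
\[
\theta(x)\ge\theta_R=\frac2\pi\arccos(e^{-R/2})\qquad\text{for }|x|\le\tau/2-R ,
\]
and $\theta_R\to1$ as $R\to\infty$. In this notation, $\gamma(\tau)=\inf\mathcal{D}/\mathcal{V}$, where
\[
\mathcal{D}=\int_0^\infty J(y)\int(\phi(x+y)-\phi(x))^2\,\theta(x)\theta(x+y)\,dx\,dy,\qquad\mathcal{V}=\min_{m\in\R}\int(\phi-m)^2\,\theta\,dx .
\]
Since $J(y)=\sum_{k\ge1}ke^{-ky}$ for $y>0$, we have $\int_0^\infty y^2J(y)\,dy=\pi^2/3$.

For smooth $\phi$, the Cauchy--Schwarz inequality gives $\mathcal{D}\le\frac{\pi^2}3\int_{-a}^a\phi'^2dx$. For $\phi(x)=\sin(\pi x/\tau)$, we have $\int_{-a}^a\phi'^2dx\sim\pi^2/(2\tau)$ and $\mathcal{V}\sim\tau/2$. Hence $\limsup\tau^2\gamma(\tau)\le\pi^4/3$.

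For the converse, fix $R>1$, let $\tau>6R$, and let $\phi\in L^2(\rho)$ have $\mathcal{D}<\infty$. For $y\in[1/R,R]$, let $p(x)$ be the point of $I(y)=[-\tau/2+R,\ \tau/2-R-y]$ nearest to $x$, and put
\[
\phi_y(x)=\frac1y\int_0^y\phi(p(x)+z)\,dz .
\]
If $|x|\le a$ and $0\le z\le y$, the point $p(x)+z$ lies within distance $3R+2$ of $x$, and $\theta\ge\theta_R$ there. So Jensen's inequality gives $\int(\phi-\phi_y)^2\theta\,dx\le C_R\mathcal{D}$, with $C_R$ independent of $\tau$ and $y$. Also,
\[
\int_{-a}^a\phi_y'^2\,dx=\frac{G(y)}{y^2},\qquad G(y)=\int_{I(y)}(\phi(x+y)-\phi(x))^2dx .
\]
The Poincar\'e--Wirtinger inequality on $[-a,a]$, applied to $\phi_y$, now yields
\[
\sqrt{\mathcal{V}}\le\frac{2a}{\pi y}\sqrt{G(y)}+\sqrt{C_R\mathcal{D}} .
\]
Take the norm of both sides in $L^2([1/R,R],\,y^2J(y)\,dy)$, and use $\int_{1/R}^RJG\,dy\le\mathcal{D}/\theta_R^2$. This gives
\[
\Big(\mathcal{V}\int_{1/R}^Ry^2J(y)\,dy\Big)^{1/2}\le\Big(\frac{2a}{\pi\theta_R}+C_R'\Big)\sqrt{\mathcal{D}} .
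\]
Since $2a\sim\tau$, we obtain $\liminf\tau^2\gamma(\tau)\ge\pi^2\theta_R^2\int_{1/R}^Ry^2J(y)\,dy$. The right-hand side tends to $\pi^4/3$ as $R\to\infty$.
\end{proof}

\end{document}
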